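# Microergodicity and consistent estimation for Gaussian processes on thin subsets of Hilbert spaces, with applications to distribution inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what one realisation of a Gaussian process with a radial covariance function reveals about that function, when the inputs lie in a fixed subset of a Hilbert space. Bachoc, Suvorikova, Ginsbourger, Loubes and Spokoiny proved that distinct variograms give orthogonal laws on an infinite-dimensional ball. Input sets arising from optimal transport are typically compact and contain no ball. We replace the ball by a condition on tangent spaces along a set of positive area. The condition holds for every infinite-dimensional convex set, however thin, and for many non-convex sets. We also strengthen the conclusion: from any dense design, the variogram can be estimated consistently, uniformly over all radial kernels of bounded variance. Among bounded convex sets, infinite dimension is necessary as well as sufficient, and the requirement of positive area is sharp. The results apply to kernels built from optimal transport maps. For kernels built from Sinkhorn potentials, they hold exactly when the reference distribution has infinite support.

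## 1. Introduction

A Gaussian process model is specified through its covariance function, which usually has to be inferred from a single realisation. If the inputs stay in a fixed domain, this may be impossible, because different covariance functions can give equivalent laws. A parameter is called microergodic when its distinct values give orthogonal laws. Only such parameters can be estimated consistently (Stein, 1999).

On bounded domains of $\mathbb R^d$, the answer depends on the model. For the Matérn family, variance and range cannot be separated when $d\le3$ (Zhang, 2004). They can when $d\ge5$ (Anderes, 2010) and when $d=4$ (Pillai, 2026; see also Bolin and Kirchner, 2023). For spectral densities with a power-law expansion, Castruccio (2026) shows that exactly the coefficients up to relative order $d/2$ are microergodic.

Infinite-dimensional inputs appear when a process is indexed by probability distributions. Bachoc et al. (2020) represent each distribution by an optimal transport map, and apply a radial kernel $F(\|x-y\|)$ in the Hilbert space containing these maps. Their microergodicity theorem (Theorem 3 of the arXiv version) states that $F_1$ and $F_2$ give orthogonal laws on a ball of an infinite-dimensional Hilbert space, unless $F_1-F_2$ is constant.

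Its proof averages over infinitely many orthogonal increments of one fixed length. Averages over orthogonal directions also underlie the earlier study of determinism by Lévy and by Berman (1980). A compact set has no such family of increments, and the transport maps onto distributions on a bounded region form a relatively compact set. The theorem therefore does not cover these inputs. Bachoc et al. (2023, Section 8.3) describe consistent estimation for distribution inputs as essentially open, and point to the theorem for balls. The consistency results of Bachoc et al. (2018) and Reding et al. (2024) concern parametric models on increasing domains.

In this paper we improve the theorem for balls in three ways.

First, we replace the ball by an infinitesimal condition on the input set. It holds for all infinite-dimensional convex sets and submanifolds, and even for some compact sets of Hausdorff dimension two.

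Second, we obtain estimators as well as orthogonality. One sequence of quadratic forms in the observations recovers the variogram of every radial kernel, uniformly over kernels of bounded variance. No parametric form or smoothness is assumed, and a nugget effect is allowed.

Third, we prove converses. They yield necessary and sufficient conditions for bounded convex sets, for the size of the set along which the tangent condition is imposed, and for the reference distribution of a Sinkhorn kernel.

Section 2 gives the background and the geometric condition. Section 3 contains the main theorem and its converses. Section 4 treats distribution inputs, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Radial kernels and tangent spaces of input sets

### 2.1. Background

Throughout, $H$ is a real separable Hilbert space of infinite dimension. We write $\mathcal B(a,r)$ for a closed ball, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathcal H^2$ for two-dimensional Hausdorff outer measure.

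Let $\mathcal F$ be the class of functions
$$
F(t)=\int_{[0,\infty]}e^{-ut^2}\,\nu(du),\qquad t\ge0, \tag{2.1}
$$
where $\nu$ is a finite nonnegative measure. For $u=\infty$, the integrand is read as $\mathbf 1_{t=0}$, so an atom at infinity is a nugget effect.

These are all the functions for which $F(\|x-y\|)$ is a covariance on $H$. For continuous $F$, this is the theorem of Schoenberg (1938). In general, averaging over orthonormal vectors shows that $\sum c_ic_jF(\sqrt{s_i+s_j})\ge0$ for all $s_i\ge0$ and real $c_i$. Bounded functions with this property have the form (2.1) (Berg et al., 1984, Chapter 4, §4).

The *variogram* of $F$ is $\gamma_F(t)=F(0)-F(t)$. For $S\subset H$, let $\mathbb P_F^S$ be the law, on the cylinder $\sigma$-algebra of $\mathbb R^S$, of the centred Gaussian process $Y$ with covariance $F(\|x-y\|)$. We call $S$ a *microergodic set* if
$$
\mathbb P_{F_1}^S\perp\mathbb P_{F_2}^S\quad\text{whenever } F_1,F_2\in\mathcal F \text{ and } F_1-F_2\text{ is not constant.}
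$$
On such a set, the parameter of any family $\{F_\theta\}\subset\mathcal F$ is microergodic as soon as $\theta\mapsto\gamma_{F_\theta}$ is injective. The theorem of Bachoc et al. (2020) says that balls are microergodic sets.

We use two classical results.

**Frostman's lemma** (Howroyd, 1995; see also Mattila, 1995, Chapter 8). *Let $Z$ be a Borel subset of a complete separable metric space with $\mathcal H^2(Z)>0$. Then $Z$ carries a probability measure $\rho$ such that, for some $\kappa<\infty$,*
$$
\rho(\mathcal B(a,r))\le\kappa r^2\qquad\text{for all } a \text{ and all } r>0. \tag{2.2}
$$

**Minimax theorem** (Fan, 1953). *Let $\mathcal Q$ be a convex set and $\mathcal M$ a compact convex subset of a Hausdorff topological vector space. If $\mathcal L:\mathcal Q\times\mathcal M\to\mathbb R$ is convex in its first variable, and affine and continuous in its second, then $\inf_{\mathcal Q}\max_{\mathcal M}\mathcal L=\max_{\mathcal M}\inf_{\mathcal Q}\mathcal L$.*

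### 2.2. A geometric condition on the input set

For $x\in S$, define the normal and tangent spaces
$$
N_x=\{v\in H:\ \langle v,y-x\rangle=o(\|y-x\|)\text{ as }y\to x,\ y\in S\},\qquad T_x=N_x^\perp .
$$
At an isolated point, $T_x=\{0\}$. In general, $T_x$ contains every limit of vectors $(y_n-x)/\varepsilon_n$ with $y_n\in S$ and $\varepsilon_n\to0$.

Let $P_x$ be the orthogonal projection onto $T_x$. We say that $x,y\in S$ are *linked* if $P_xP_y$ is not a Hilbert–Schmidt operator. This holds, for instance, when $T_x\cap T_y$ has infinite dimension.

**Condition 1.** *There is a non-empty set $E\subset S$ such that:*

1. *any two points of $E$ are linked;*
2. *for every $x\in E$ and every countable family of spheres centred at $x$, the part of $E$ outside these spheres has positive $\mathcal H^2$ measure.*

The tangent spaces here are those of $S$, not of $E$. They increase with $S$, so Condition 1 passes to supersets. The second requirement says that $E$ has positive area and realises enough distances.

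**Proposition 1.** *Condition 1 holds in each of the following cases.*

1. *$S$ contains a set $E$ of pairwise linked points that lies in a finite-dimensional affine subspace and has $\mathcal H^2(E)>0$.*
2. *$S$ contains a bi-Lipschitz image of a square whose points are pairwise linked.*
3. *$S$ is convex and its affine hull has infinite dimension.*
4. *$S$ contains the image of a $C^1$ map, defined on an open subset of a Hilbert space, whose derivative at some point is not compact.*
5. *$S$ is a Borel set of positive measure for some Gaussian measure with infinite-dimensional support.*

Case 4 covers infinite-dimensional $C^1$ submanifolds.

**Remark 1.** Let $E$ be a square, let $(e_j)$ be orthonormal, and let $k\mapsto j(k)$ take every value infinitely often. Then $S=E\cup\bigcup_k(E+2^{-k}e_{j(k)})$ is compact and has Hausdorff dimension two. It falls under case 1, since $e_j\in T_x$ for all $j$ and all $x\in E$.

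## 3. Gaussian processes indexed on subsets of Hilbert spaces

### 3.1. Microergodicity and consistency results

The following theorem is our main result.

**Theorem 1.** *Assume that the closure of $S\subset H$ satisfies Condition 1. Then $S$ is a microergodic set.*

*Moreover, let $(x_i)$ be any dense sequence in $S$. There are quadratic forms $\hat\gamma_n(t)$, $t>0$, in $Y(x_1),\dots,Y(x_n)$, not depending on $F$, such that for all $0<a<b<\infty$,*
$$
\sup_{F\in\mathcal F,\ F(0)\le1}\ \mathbb E_F\Big[\sup_{a\le t\le b}|\hat\gamma_n(t)-\gamma_F(t)|^2\Big]\longrightarrow0 . \tag{3.1}
$$
*For every $F\in\mathcal F$, we also have $\hat\gamma_n\to\gamma_F$ locally uniformly on $(0,\infty)$, almost surely.*

A ball is convex, so this contains the theorem of Bachoc et al. (2020). In a non-separable space, one first restricts to a separable subspace. The coefficients of $\hat\gamma_n$ come from making the convex criterion (A.6) small.

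The role of area can be explained informally for a convex set. Difference quotients along $n$ orthogonal directions give $n$ independent approximate derivatives, however short the steps are. For smooth isotropic fields this independence is standard; see Auffinger and Zeng (2020, Lemma A.1) or Benning (2025, Section 4.5). For rough fields, the variances of the quotients diverge as the steps shrink. Averaging over a piece of a plane keeps them bounded for all kernels at once, because $\int_{\mathbb R^2}ue^{-u\|z\|^2}dz$ does not depend on $u$. The proof uses a dual form of this observation, which needs no convexity.

**Remark 2.** Constants must be excluded. If $F(\infty)>0$, then $Y$ is the sum of a Gaussian process and an independent non-degenerate Gaussian constant. Hence $F$ and $F+c$, with $c>0$, give equivalent laws on all of $H$. Under Condition 1, two kernels with positive limits at infinity thus give equivalent laws if their variograms agree, and orthogonal laws otherwise.

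**Remark 3.** Orthogonality persists under arbitrary mean functions. If two laws are not orthogonal, neither are the corresponding laws of $(Y-Y')/\sqrt2$, where $Y'$ is an independent copy of $Y$. These are the centred laws.

### 3.2. Sharpness

The next statement is a special case of classical results (Skorokhod and Yadrenko, 1973). We give a proof because its construction is reused for Theorem 2.

**Proposition 2.** *The functions $e^{-t}$ and $e^{-t}+e^{-t^2}$ give equivalent laws on every bounded subset of a finite-dimensional subspace.*

**Corollary 1.** *A non-empty bounded convex subset of $H$ is a microergodic set if and only if it has infinite dimension.*

*Proof.* Combine Theorem 1, case 3 of Proposition 1, and Proposition 2. ∎

Thus a Hilbert cube $\prod_k[0,a_k]$ is a microergodic set however fast the sides $a_k>0$ decrease, while none of its finite-dimensional faces is.

We now show that positive area is the exact size requirement in Condition 1.

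**Theorem 2.** *Let $E$ be a non-empty compact subset of a finite-dimensional subspace of $H$. The following statements are equivalent.*

1. *$\mathcal H^2(E)>0$.*
2. *Every set $S\supset E$ in which the points of $E$ are pairwise linked is a microergodic set.*

*If $\mathcal H^2(E)=0$, there is even a compact $S\supset E$, with $T_x=H$ for all $x\in E$, on which $e^{-t}+\mathbf 1_{t=0}$ and $e^{-t}+e^{-t^2}+\mathbf 1_{t=0}$ give equivalent laws.*

## 4. Consequences for kernels on distributions

Let $\Phi$ map a class $\mathcal P$ of distributions into a Hilbert space. A centred Gaussian process on $\mathcal P$ with covariance $F(\|\Phi(\mu)-\Phi(\mu')\|)$ has the law of $Y\circ\Phi$. Observing it amounts to observing $Y$ on $S=\Phi(\mathcal P)$.

### 4.1. Optimal transport maps

Fix an absolutely continuous reference distribution $\bar\mu$ on $\mathbb R^p$ with finite second moment. Let $\Phi(\mu)\in L^2(\bar\mu;\mathbb R^p)$ be the optimal transport map from $\bar\mu$ to $\mu$ for the quadratic cost. It is the unique gradient of a convex function that pushes $\bar\mu$ to $\mu$ (Brenier, 1991). This is the embedding of Bachoc et al. (2020).

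**Corollary 2.** *Let $p\ge1$, and let $\mathcal P$ be the class of absolutely continuous distributions on a non-empty bounded open set $D\subset\mathbb R^p$. Then $\Phi(\mathcal P)$ satisfies Condition 1, so all the conclusions of Theorem 1 hold.*

Here $\Phi(\mathcal P)$ consists of gradients of uniformly Lipschitz convex functions, and is therefore relatively compact.

### 4.2. Sinkhorn potentials

Let $\mathcal X\subset\mathbb R^p$ be compact with non-empty interior, and let $\mathcal P$ be the class of all distributions on $\mathcal X$. Fix a reference $\mathcal U\in\mathcal P$ and $\epsilon>0$. For $\mu\in\mathcal P$, the Sinkhorn potentials are the continuous functions $f,g$, unique up to $(f+c,g-c)$, such that for all $x,y\in\mathcal X$,
$$
\int e^{(f(x')+g(y)-\|x'-y\|^2/2)/\epsilon}\mu(dx')=1,\qquad
\int e^{(f(x)+g(y')-\|x-y'\|^2/2)/\epsilon}\,\mathcal U(dy')=1. \tag{4.1}
$$
Bachoc et al. (2023) use the embedding $\Phi(\mu)=g-\int g\,d\mathcal U$ into the space $L^2_0(\mathcal U)$ of centred square-integrable functions.

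**Corollary 3.** *The set $\Phi(\mathcal P)$ is a microergodic set if and only if $\mathcal U$ has infinite support. In that case, all the conclusions of Theorem 1 hold.*

## 5. Conclusion and future directions

The variogram of a radial Gaussian process can be learned on input sets much smaller than a ball. It is enough that the tangent spaces be linked along a piece of surface. This covers the sets produced by optimal transport maps and, for a reference with infinite support, by Sinkhorn potentials.

We have not characterised all microergodic sets: the converses of Section 3.2 concern convex sets and the size of $E$. Theorem 1 also gives no rate of convergence. A natural next step is to bound the criterion (A.6) in terms of the geometry of a finite design.

## Appendix A. Proofs

### Proof of Proposition 1

*Case 1.* Among the real algebraic subsets $V$ of the affine subspace with $\mathcal H^2(E\cap V)>0$, choose one that is minimal for inclusion. It exists by Hilbert's basis theorem. A sphere of positive radius centred at $x\in E\cap V$ misses $x$, so it meets $V$ in a proper algebraic subset. By minimality, it meets $E\cap V$ in an $\mathcal H^2$-null set. Hence $E\cap V$ satisfies both requirements.

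*Case 2.* Let $E=\Phi([0,1]^2)$ with $\Phi$ bi-Lipschitz, and suppose the second requirement fails at $x\in E$. Then the Lipschitz function $\|\Phi(\cdot)-x\|$ takes countably many values outside a Lebesgue null set. Its gradient vanishes almost everywhere on each level set, so the function is constant. This is impossible, since it vanishes at exactly one point.

*Case 3.* For $x\in S$, the space $T_x$ contains $S-x$, and hence the infinite-dimensional span of $S-S$. Apply case 1 to a triangle in $S$.

*Case 4.* Let $\Phi$ be the map, with $D\Phi(a_0)$ not compact. Then $D\Phi(a_0)^*D\Phi(a_0)$ is not compact. Non-compact operators form an open set, and the range of $D\Phi(a)$ lies in $T_{\Phi(a)}$. So for $a,b$ near $a_0$, the operator
$$
D\Phi(a)^*D\Phi(b)=D\Phi(a)^*P_{\Phi(a)}P_{\Phi(b)}D\Phi(b)
$$
is not compact, and $\Phi(a)$, $\Phi(b)$ are linked. Since $D\Phi(a_0)$ is injective on some plane, $\Phi$ is bi-Lipschitz on a small square at $a_0$. Apply case 2.

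*Case 5.* By inner regularity, we may take $S$ compact. The Gaussian measure is the law of $x_0+\sum_j\xi_je_j$, with $(e_j)$ an infinite orthonormal sequence and $\xi_j$ independent non-degenerate Gaussian variables. Let $S_j$ be the Borel set of points $x\in S$ that are isolated in $S\cap(x+\mathbb Re_j)$. It meets each line parallel to $e_j$ in a countable set, so it has measure zero.

At each point of $S'=S\setminus\bigcup_jS_j$, the tangent space of $S$ contains all the $e_j$. By Fubini's theorem, some plane parallel to $e_1$ and $e_2$ meets $S'$ in positive area. Apply case 1. ∎

### Proof of Theorem 1

We first show that mixtures of functions from Gaussian reproducing kernel spaces are differentiable outside an $\mathcal H^2$-null set, with Hilbert–Schmidt derivatives (Lemmas 1 and 2). This is a dimension-free relative of classical results on exceptional sets of potentials (Adams and Hedberg, 1996). We deduce that a non-constant radial function on $S\times S$ has no Hilbert–Schmidt representation of the kind found in the Feldman–Hájek theorem (Lemma 3). The estimators then follow by duality.

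**Notation.** Let $\mathcal G=\bigoplus_{m\ge0}H^{\otimes m}$, and consider the usual Gaussian feature map
$$
\varphi(x)=e^{-\|x\|^2}\bigoplus_{m\ge0}(2^m/m!)^{1/2}x^{\otimes m}.
$$
It is smooth, and $\langle\varphi(x),\varphi(y)\rangle=e^{-\|x-y\|^2}$. Let $J=D\varphi$. With $z=x-y$ and $r=\|z\|$, differentiation gives $J(x)^*J(y)=e^{-r^2}(2I-4z\otimes z)$, and
$$
\|J(x)^*\varphi(y)\|=2re^{-r^2}\le2e^{-r^2/2},\qquad \|J(x)^*J(y)\|\le4e^{-r^2/2}. \tag{A.1}
$$

Put $\mathcal E=\mathcal G\oplus\ell^2(H)$, where $\ell^2(H)$ has the orthonormal basis $(\delta_x)_{x\in H}$. For $u<\infty$, set $\varphi_u(x)=\varphi(\sqrt u\,x)$ and $J_u=D\varphi_u$. Set $\varphi_\infty(x)=\delta_x$ and $J_\infty=0$. Then
$$
\langle\varphi_u(x),\varphi_u(y)\rangle=e^{-u\|x-y\|^2},\qquad u\in[0,\infty].
$$
For a map $f$ from $H$ to a Hilbert space $\mathcal K$, let
$$
Mf(x)=\sup_{h\ne0}\frac{\|f(x+h)-f(x)\|}{\|h\|}.
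$$
The letter $C$ denotes absolute constants.

**Lemma 1.** *Let $\rho$ be a probability measure on $H$ satisfying (2.2). For every $u\in[0,\infty)$ and every Hilbert–Schmidt operator $A:\mathcal E\to\mathcal K$,*
$$
\int\big(M(A\varphi_u)(x)+\|AJ_u(x)\|_2\big)\,\rho(dx)\le C\sqrt\kappa\,\|A\|_2 .
$$

*Proof.* The case $u=0$ is trivial. Otherwise, the change of variable $x\mapsto\sqrt u\,x$ produces a factor $\sqrt u$ and replaces $\kappa$ by $\kappa/u$. So we may assume $u=1$.

By the layer-cake formula, for every nonincreasing $w\ge0$ and every $a\in H$,
$$
\int w(\|x-a\|)\,\rho(dx)\le2\kappa\int_0^\infty w(r)\,r\,dr. \tag{A.2}
$$

Next, let $(L_x)$ be a bounded Borel family of operators from a fixed Hilbert space into $\mathcal E$. We claim that
$$
\int\|AL_x\|_2\,\rho(dx)\le\|A\|_2\Big(\iint\|L_x^*L_{x'}\|\,\rho(dx)\rho(dx')\Big)^{1/2}. \tag{A.3}
$$
Put $\Theta_x=AL_x/\|AL_x\|_2$, with $0/0=0$. The left side equals $\langle A,\int\Theta_xL_x^*\,\rho(dx)\rangle_2$. Moreover,
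$$
\langle\Theta_xL_x^*,\Theta_{x'}L_{x'}^*\rangle_2=\langle\Theta_xL_x^*L_{x'},\Theta_{x'}\rangle_2\le\|L_x^*L_{x'}\|.
$$
The Cauchy–Schwarz inequality gives (A.3). Taking $L_x=J(x)$ and using (A.1) and (A.2), we obtain the bound for $\|AJ(x)\|_2$.

For the maximal function, we use the linearisation method of Kolmogorov, Seliverstov and Plessner. By continuity, the supremum may be restricted to a countable dense set of $h$. By monotone convergence, it suffices to treat finite sets of $h$, with a uniform constant. Choose a Borel maximiser $h(x)$, and put
$$
\varepsilon_x=\|h(x)\|,\qquad \xi_x=\frac{\varphi(x+h(x))-\varphi(x)}{\varepsilon_x}=\int_0^1J(x+sh(x))\frac{h(x)}{\varepsilon_x}\,ds .
$$
Apply (A.3) with $L_x=\xi_x$, viewed as an operator on $\mathbb R$. By symmetry in $x$ and $x'$, it remains to show that for every $x$,
$$
\int_{\{x':\ \varepsilon_{x'}\le\varepsilon_x\}}|\langle\xi_x,\xi_{x'}\rangle|\,\rho(dx')\le C\kappa. \tag{A.4}
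$$

If $\varepsilon_x\le1$, then (A.1) bounds the integrand by $4\exp(-(\|x-x'\|-2)_+^2/2)$, and (A.2) gives (A.4).

Suppose $\varepsilon_x>1$. Fix $a\in\{x,x+h(x)\}$, take $x'$ with $\varepsilon_{x'}\le\varepsilon_x$, and write $r=\|x'-a\|$.

- If $r\le2\varepsilon_{x'}$, then $|\langle\varphi(a),\xi_{x'}\rangle|\le1/\varepsilon_{x'}\le2/r$, and also $r\le2\varepsilon_x$.
- If $r>2\varepsilon_{x'}$, the segment from $x'$ to $x'+h(x')$ stays at distance at least $r/2$ from $a$. Then (A.1) gives $|\langle\varphi(a),\xi_{x'}\rangle|\le2e^{-r^2/8}$.

By (A.2), the integral of $|\langle\varphi(a),\xi_{x'}\rangle|$ over these $x'$ is at most $8\kappa\varepsilon_x+16\kappa$. Summing over the two values of $a$ and dividing by $\varepsilon_x>1$ proves (A.4). ∎

**Lemma 2.** *Let $(\Omega,\pi)$ be a probability space and $u:\Omega\to[0,\infty]$ a measurable function. Let $\omega\mapsto A_\omega$ be Bochner integrable, with values in the Hilbert–Schmidt operators from $\mathcal E$ to $\mathcal K$. Then, for all $x$ outside an $\mathcal H^2$-null subset of $H$,*
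$$
\int\|A_\omega J_u(x)\|_2\,d\pi<\infty
$$
*and, as $h\to0$,*
$$
\int\big\|A_\omega\big(\varphi_u(x+h)-\varphi_u(x)-J_u(x)h\big)\big\|\,d\pi=o(\|h\|).
$$

*Proof.* We treat $\{u<\infty\}$ and $\{u=\infty\}$ separately. Let
$$
R(x)=\int_{\{u<\infty\}}\big(M(A_\omega\varphi_u)(x)+\|A_\omega J_u(x)\|_2\big)\,d\pi .
$$
The integrand is a countable supremum of functions that are measurable in $\omega$ and continuous in $x$. It is thus jointly measurable, and $R$ is Borel. By Lemma 1 and Tonelli's theorem, $\int R\,d\rho<\infty$ for every probability measure $\rho$ satisfying (2.2). Frostman's lemma gives $\mathcal H^2(\{R=\infty\})=0$.

Let $R(x)<\infty$. For each $\omega$ with $u<\infty$, the norm of the remainder divided by $\|h\|$ tends to zero and is at most $2M(A_\omega\varphi_u)(x)$. Dominated convergence gives the claim on $\{u<\infty\}$.

For the other part, put $b(y)=\int_{\{u=\infty\}}\|A_\omega\delta_y\|\,d\pi$. Minkowski's inequality gives
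$$
\Big(\sum_{y\in H}b(y)^2\Big)^{1/2}\le\int\|A_\omega\|_2\,d\pi<\infty .
$$
Hence $b$ vanishes outside a countable set $\{z_i\}$. For each integer $m\ge1$, the points lying in infinitely many balls $\mathcal B(z_i,mb(z_i))$ form an $\mathcal H^2$-null set, because the squared radii are summable.

Let $x$ lie outside these null sets and outside $\{z_i\}$. Then $b(x)=0$. For each $m$, we have $b(z_i)<\|z_i-x\|/m$ for all but finitely many $i$, so $b(x+h)=o(\|h\|)$. The contribution of $\{u=\infty\}$ to the remainder is at most $b(x+h)+b(x)$, which completes the proof. ∎

**Lemma 3.** *Let $S$ satisfy Condition 1. Let $\psi(s)=\int_{[0,\infty]}e^{-us}\sigma(du)$, where $\sigma$ is a finite signed measure. Suppose there are a probability measure $\pi$ on $[0,\infty]^2$ and a Bochner integrable family $(A_{u,v})$ of Hilbert–Schmidt operators on $\mathcal E$ such that*
$$
\psi(\|x-y\|^2)=\int\langle A_{u,v}\varphi_u(x),\varphi_v(y)\rangle\,\pi(du,dv),\qquad x,y\in S. \tag{A.5}
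$$
*Then $\psi$ is constant on $[0,\infty)$.*

*Proof.* We use the following fact twice. Suppose a Hilbert-valued map $\Gamma$ is Fréchet differentiable at $x\in S$ and vanishes on $S$ near $x$. Then $D\Gamma(x)^*w\in N_x$ for every $w$, so $D\Gamma(x)P_x=0$.

The right side of (A.5) defines a function $G$ on all of $H\times H$. Let $E$ be as in Condition 1. Since $\mathcal H^2(E)>0$, we can fix $x\in E$ outside the null set given by Lemma 2 for the family $A$ and the variable $u$.

The operators $B_{u,v}=(A_{u,v}J_u(x))^*:\mathcal E\to H$ are then integrable in Hilbert–Schmidt norm. Since $\|\varphi_v(y)\|=1$, Lemma 2 shows that for every $y\in H$, the function $G(\cdot,y)$ is Fréchet differentiable at $x$, with gradient
$$
g(y)=\int B_{u,v}\varphi_v(y)\,\pi(du,dv).
$$
The function $\psi$ is analytic on $(0,\infty)$. Applying the initial fact to $G(\cdot,y)-\psi(\|\cdot-y\|^2)$, we get
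$$
P_xg(y)-2\psi'(\|x-y\|^2)\,P_x(x-y)=0,\qquad y\in S\setminus\{x\}.
$$

Now apply Lemma 2 to the family $B$ and the variable $v$. Outside an $\mathcal H^2$-null set $Z$, the map $g$ is Fréchet differentiable, and $Dg(y)=\int B_{u,v}J_v(y)\,d\pi$ is Hilbert–Schmidt. Let $y\in E\setminus(Z\cup\{x\})$, and put $z=x-y$ and $s=\|z\|^2$. The initial fact, applied at $y$ to the last display, gives
$$
2\psi'(s)\,P_xP_y=-P_xDg(y)P_y-4\psi''(s)\,P_x(z\otimes z)P_y .
$$
The right side is Hilbert–Schmidt and $P_xP_y$ is not. Hence $\psi'(\|x-y\|^2)=0$.

If $\psi'$ were not identically zero on $(0,\infty)$, it would have only countably many zeros. Then $E$ would be covered by $Z\cup\{x\}$ and countably many spheres centred at $x$, contrary to Condition 1. So $\psi$ equals a constant $c$ on $(0,\infty)$.

Finally, $x$ is not isolated in $S$, because $T_x\ne\{0\}$. Since $G(\cdot,x)$ is continuous at $x$, we obtain $\psi(0)=G(x,x)=c$. ∎

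We can now prove the theorem.

**Step 1: estimation at one lag.** Fix $t>0$ and put $c_t(u)=1-e^{-ut^2}$. Let $\mathcal Q$ be the vector space of finitely supported functions $q:\overline S\times\overline S\to\mathbb R$. For $q\in\mathcal Q$, define
$$
Q_q=\sum_{x,y}q(x,y)Y(x)Y(y),\qquad m_q(u)=\sum_{x,y}q(x,y)e^{-u\|x-y\|^2},
$$
$$
V_q(u,v)=\sum_{x,y,x',y'}q(x,y)q(x',y')\,e^{-u\|x-x'\|^2}e^{-v\|y-y'\|^2}.
$$
The functions $c_t$ and $m_q$ are continuous on $[0,\infty]$, and $V_q$ is continuous on $[0,\infty]^2$. Also $V_q(u,v)=\|\Lambda_q(u,v)\|_2^2$, where
$$
\Lambda_q(u,v)=\sum_{x,y}q(x,y)\,\langle\,\cdot\,,\varphi_u(x)\rangle\,\varphi_v(y).
$$
In particular, $V_q$ is nonnegative and convex in $q$.

For $F$ as in (2.1), we have $\gamma_F(t)=\int c_t\,d\nu$ and $\mathbb E_FQ_q=\int m_q\,d\nu$. Wick's formula and the Cauchy–Schwarz inequality give $\operatorname{Var}_FQ_q\le2\iint V_q\,d\nu\,d\nu$. Therefore
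$$
\mathbb E_F(Q_q-\gamma_F(t))^2\le F(0)^2\,\mathcal R_t(q),\qquad \mathcal R_t(q):=\|c_t-m_q\|_\infty^2+2\|V_q\|_\infty. \tag{A.6}
$$

We claim that $\inf_q\mathcal R_t(q)=0$. Let $\mathcal M$ be the set of pairs $(\sigma,\pi)$, where $\sigma$ is a signed measure on $[0,\infty]$ of total variation at most one and $\pi$ is a probability measure on $[0,\infty]^2$. This set is convex and weak-$*$ compact. Put
$$
\mathcal L(q;\sigma,\pi)=\int(c_t-m_q)\,d\sigma+\int V_q\,d\pi .
$$
Its maximum over $\mathcal M$ is $\|c_t-m_q\|_\infty+\|V_q\|_\infty$. If the claim fails, the minimax theorem provides $(\sigma,\pi)$ such that $\mathcal L(q;\sigma,\pi)>0$ for all $q$.

It follows that $\int m_q\,d\sigma\le1+\int V_q\,d\pi$ for all $q$. Replacing $q$ by $\lambda q$, $\lambda\in\mathbb R$, we obtain
$$
\Big|\int m_q\,d\sigma\Big|\le2\Big(\int\|\Lambda_q\|_2^2\,d\pi\Big)^{1/2}.
$$
So $\Lambda_q\mapsto\int m_q\,d\sigma$ is a well-defined bounded linear functional on a subspace of the space $L^2(\pi)$ of Hilbert–Schmidt-valued functions. By the Riesz theorem, there is a square-integrable family $(A_{u,v})$ with
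$$
\int m_q\,d\sigma=\int\langle A_{u,v},\Lambda_q(u,v)\rangle_2\,d\pi\qquad\text{for all }q\in\mathcal Q.
$$
Taking for $q$ the indicator of a single pair gives (A.5) on $\overline S$. By Lemma 3, $\psi$ is constant. Hence $\mathcal L(0;\sigma,\pi)=\psi(0)-\psi(t^2)=0$. This contradiction proves the claim.

**Step 2: moving to the design.** Since $2ur^2e^{-ur^2}\le1$,
$$
\sup_{u\in[0,\infty]}|e^{-ur^2}-e^{-ur'^2}|\le|\log(r/r')|,\qquad r,r'>0. \tag{A.7}
$$
Replace the finitely many distinct points used by $q$ by nearby points of $(x_i)$. By (A.7), this changes $m_q$ and $V_q$ by arbitrarily small amounts in the supremum norm. So $\inf_q\mathcal R_t(q)$ is still zero when $q$ is restricted to pairs of design points.

**Step 3: all lags.** For $l\ge1$, choose a finite set $\mathcal T_l\subset[1/l,l]$ that is $2^{-l}$-dense in this interval on the logarithmic scale. For each $t\in\mathcal T_l$, choose $q$ supported on pairs of design points with $\mathcal R_t(q)\le4^{-l}/|\mathcal T_l|$. For $t>0$, let $\tilde\gamma_l(t)$ be the form $Q_q$ attached to a nearest point of $\mathcal T_l$ on that scale. By (A.6) and (A.7),
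$$
\mathbb E_F\sup_{1/l\le t\le l}|\tilde\gamma_l(t)-\gamma_F(t)|^2\le4^{1-l}F(0)^2 .
$$
Choose $n_1<n_2<\cdots$ so that $\tilde\gamma_l$ uses only $x_1,\dots,x_{n_l}$. Set $\hat\gamma_n=\tilde\gamma_l$ for $n_l\le n<n_{l+1}$, and $\hat\gamma_n=0$ for $n<n_1$. This proves (3.1). The bounds are summable in $l$, which gives the almost sure convergence.

Finally, if $F_1-F_2$ is not constant, then $\gamma_{F_1}(t)\ne\gamma_{F_2}(t)$ for some $t>0$. The event $\{\hat\gamma_n(t)\to\gamma_{F_1}(t)\}$ has probability one under $\mathbb P_{F_1}^S$ and zero under $\mathbb P_{F_2}^S$. ∎

### Proof of Proposition 2

Let $X$ be a centred Gaussian process with covariance $e^{-\|x-y\|^2}$, independent of a centred Gaussian process $Y$. Suppose that $X|_S$ almost surely belongs to the reproducing kernel Hilbert space of $Y|_S$. By the Cameron–Martin theorem, the conditional law of $(Y+X)|_S$ given $X$ is then equivalent to the law of $Y|_S$. By Fubini's theorem, so is the unconditional law.

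Let $S$ lie in a closed ball $B$ of a subspace $W$ of dimension $d\ge1$. Take a version of $X$ whose paths on $W$ are smooth, and let $\chi\in C_c^\infty(W)$ equal one on $B$. On $W$, the Fourier transform of $e^{-\|\cdot\|}$ is a positive multiple of $(1+\|\xi\|^2)^{-(d+1)/2}$. Hence $\chi X=e^{-\|\cdot\|}*a$ for a random Schwartz function $a$. Define
$$
f(x)=\int_We^{-\|x-w\|}a(w)\,dw,\qquad x\in H. \tag{A.8}
$$
Since $a$ is integrable, $f$ is Lipschitz on $H$ and belongs to the reproducing kernel Hilbert space of $e^{-\|x-y\|}$. It coincides with $X$ on $B$, and the proposition follows. ∎

### Proof of Theorem 2

Statement 1 implies statement 2 by case 1 of Proposition 1 and Theorem 1. It remains to construct $S$ when $\mathcal H^2(E)=0$.

Let $W\supset E$ be a non-zero finite-dimensional subspace. Let $B$ be a closed ball of $W$ that contains $E$ in its relative interior. For each $k\ge1$, cover $E$ by finitely many balls $\mathcal B(y_{k,i},r_{k,i})$ with
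$$
y_{k,i}\in E,\qquad r_{k,i}>0,\qquad \sum_ir_{k,i}^2\le2^{-k}.
$$
Let $(e_j)$ be an orthonormal basis of $W^\perp$, and let $k\mapsto j(k)$ take every value infinitely often. Put
$$
z_{k,i}=y_{k,i}+r_{k,i}e_{j(k)},\qquad S=B\cup\{z_{k,i}\}_{k,i}.
$$
The set $S$ is compact, since only finitely many $z_{k,i}$ lie outside any neighbourhood of $B$.

Let $x\in E$ and $v\in N_x$. Then $v\perp W$. For each $k$, choose $i$ with $\|x-y_{k,i}\|\le r_{k,i}$. We have
$$
\|z_{k,i}-x\|\le\sqrt2\,r_{k,i},\qquad\langle v,z_{k,i}-x\rangle=r_{k,i}\langle v,e_{j(k)}\rangle .
$$
Thus $\langle v,e_{j(k)}\rangle\to0$. Every index recurs, so $v=0$, and $T_x=H$.

Take $X$ and $f$ as in (A.8). Since
$$
\mathbb E\sum_{k,i}\big(X(z_{k,i})-X(y_{k,i})\big)^2\le2\sum_{k,i}r_{k,i}^2<\infty,
$$
the sum on the left is almost surely finite. The function $f$ is Lipschitz and equals $X$ on $B$. Therefore $(X-f)|_S$ vanishes on $B$ and almost surely belongs to $\ell^2(S)$, the reproducing kernel Hilbert space of $\mathbf 1_{x=y}$.

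Hence $X|_S=f|_S+(X-f)|_S$ belongs to the reproducing kernel Hilbert space of $e^{-\|x-y\|}+\mathbf 1_{x=y}$. The first paragraph of the proof of Proposition 2 gives the equivalence. ∎

### Proof of Corollary 2

Choose a ball $\mathcal B(c,2\delta)\subset D$. Let $\mathcal C$ be the set of gradients $\nabla f$, where $f\in C^2(\mathbb R^p)$ has an everywhere positive definite Hessian and $\nabla f$ takes values in this ball. The set $\mathcal C$ is convex. Each of its elements is a diffeomorphism onto its image, so it pushes $\bar\mu$ to an absolutely continuous distribution on $D$. By Brenier's theorem, $\mathcal C\subset\Phi(\mathcal P)$.

Let $f_0(x)=\langle c,x\rangle+\delta(1+\|x\|^2)^{1/2}$. For every $\chi\in C_c^\infty(\mathbb R^p)$, we have $\nabla(f_0+s\chi)\in\mathcal C$ when $|s|$ is small. The gradients $\nabla\chi$ span an infinite-dimensional subspace of $L^2(\bar\mu;\mathbb R^p)$. To see this, take functions with disjoint supports, each affine and non-constant on a ball of positive $\bar\mu$-measure. Case 3 of Proposition 1 applies to $\mathcal C$, and Condition 1 passes to $\Phi(\mathcal P)$. ∎

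### Proof of Corollary 3

For a finite non-zero measure $m\ge0$ on $\mathcal X$, put
$$
G_m(y)=\int e^{-\|x-y\|^2/(2\epsilon)}\,m(dx),\qquad \Psi(m)=-\epsilon\,\Pi\log G_m,
$$
where $\Pi$ denotes centring with respect to $\mathcal U$.

We first check that $S=\Phi(\mathcal P)$ is the set of all $\Psi(m)$. The first equation in (4.1) gives $\Phi(\mu)=\Psi(e^{f/\epsilon}\mu)$. Conversely, given $m$, let $g=-\epsilon\log G_m$, define $f$ by the second equation, and put $\mu=e^{-f/\epsilon}m$. Then $\mu(\mathcal X)=\int G_mG_m^{-1}\,d\mathcal U=1$ and (4.1) holds, so $\Psi(m)=\Phi(\mu)$.

The oscillation of $\epsilon\log G_m$ on $\mathcal X$ is at most $\operatorname{diam}(\mathcal X)^2/2$, so $S$ is bounded. If $\mathcal U$ has finite support, then $S$ is also finite-dimensional. By Proposition 2, it is not a microergodic set.

Suppose now that $\mathcal U$ has infinite support, so that $H=L_0^2(\mathcal U)$ has infinite dimension. Differentiating $s\mapsto\Psi(m+s\delta_x)$ at $0^+$ shows that the tangent space at $\Psi(m)$ contains the vectors
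$$
w_x=\Pi(G_{\delta_x}/G_m),\qquad x\in\mathcal X.
$$
Let $v\in H$ be orthogonal to all of them. Then the Gaussian convolution of the finite signed measure $vG_m^{-1}\mathcal U$ vanishes on $\mathcal X$. By analyticity it vanishes on $\mathbb R^p$, and taking Fourier transforms gives $v=0$. So every tangent space equals $H$, and all points of $S$ are linked.

Fix $m$, and choose $x_1,x_2$ with $w_{x_1},w_{x_2}$ linearly independent. The map $(s_1,s_2)\mapsto\Psi(m+s_1\delta_{x_1}+s_2\delta_{x_2})$ is $C^1$ and has an injective derivative at the origin. It is thus bi-Lipschitz on a small square $[0,\eta]^2$. Case 2 of Proposition 1 and Theorem 1 complete the proof. ∎
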